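# An $N^{2b}$ Threshold for Variance Reduction with Unlabelled Batch Averages of Fixed Size in Linearly Constrained Stochastic Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a linearly constrained minimax problem with $N$ components can be solved from $S$ full gradients and $T$ random batches of size $b$. Each batch reveals its entire averaged objective, but not its members. This information suffices to run variance-reduced implicit proximal point iterations. We work with a fixed class of well-conditioned strongly-convex-strongly-concave problems whose KKT systems are stable. For fixed $b$, $S$ and $\eta\in(0,1)$ and large $N$, the optimal mean-square error is of order $T^{-(S+1)}$ throughout the range $S+1\le T\le N^{2b-\eta}$, with or without replacement. The exponent $2b$ is sharp, because $O(N^{2b}\log N)$ batches give the exact solution with high probability. Linear convergence in expectation therefore costs $N^{2b-o(1)}$ batches per constant factor of accuracy. The previously known case is $b=1$, $S=0$, where the threshold is $N^2$. The proof constructs integer populations with different means whose batch sums have almost the same law.

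**Keywords:** minimax problem; stochastic proximal point method; variance reduction; oracle complexity; sampling without replacement

## 1. Introduction

### 1.1. Problem setting

Variance reduction gives linear convergence on finite sums by combining many cheap batches with a few full gradients. We study the limits of this combination for the problem

$$
\min_{x}\max_{y}\ \varphi(x)+g(x)+f(x,y)-h(y)-\psi(y)\qquad\text{subject to}\quad Ax+By+c=0. \tag{1.1}
$$

Here $g,f,h$ are the averages of smooth functions $g_i,f_i,h_i$, $i\in[N]$, and $\varphi,\psi$ are proper closed convex functions.

Zhu, Wang and Dai [17] propose an implicit proximal point method for (1.1). Each outer loop evaluates one full gradient and takes $m$ implicit steps on batches drawn with or without replacement. They state $q$-linear convergence in expectation, with asymptotic factor $(1+2\alpha\mu)^{-1}$ per outer loop. In this bound $\mu$ is the strong convexity-concavity modulus, and the step size satisfies $\alpha=O(\sqrt b/(mL))$ for $L$-smooth components. We ask how small the factor can be made with the same information, and what linear rate remains if the number of full gradients is bounded.

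### 1.2. Applications

#### 1.2.1. Implicit variance-reduced methods

The exact update [17, (2.10)] depends on a batch only through its averaged functions. The same holds for the exact update of [12] and for minibatch SVRG [8]. Our lower bounds apply to every method with this property, whatever step sizes, memory, momentum or second-order information it uses.

#### 1.2.2. Aggregation over anonymous clients

In anonymous aggregation [14], a server receives a sum over a random group of clients without learning who participated. Our results determine, for fixed group size, the exponent of the number of rounds needed to recover the population average exactly.

### 1.3. Related work

Lower bounds for finite sums usually let the algorithm address a component by its index. See [15] for minimization, [6] for minimax problems and [16] for monotone inclusions. If such an oracle returned whole functions, $N$ calls would reveal the problem.

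The closest work concerns single components with hidden indices. Arjevani [1] proved that $\Omega(N^2)$ samples are needed to reach accuracy of order $N^{-2}$, even when each sample is an entire function. Arjevani, Daniely, Jegelka and Lin [2] matched this up to a logarithm by rounding empirical frequencies, and used the rounding to implement SVRG without indices. For batch averages of fixed size $b$, the instance of [1] still gives only $\Omega(N^2)$. Applying [2] with every possible batch regarded as a component gives $O(N^{2b}\log N)$. This upper bound ignores all additive relations among the batches, yet we show that its exponent is correct.

Our construction is related to Moser's problem of recovering a multiset from its $b$-fold sums; see the survey [5]. Generating functions and the symmetry $b\leftrightarrow N-b$ are standard tools there. The complete list of sums trivially determines the mean, and our question is how stable this determination is. We also borrow the noise-shaping idea of sigma-delta quantization [4], in which rounding errors are made to appear as high-order differences.

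### 1.4. Contributions

Let $\beta=b$ for sampling with replacement and $\beta=\min\{b,N-b\}$ for sampling without replacement. Let $\tau$ be the finite population correction defined in Section 2.2. All statements concern the class $\mathcal C$ of Section 2.1. In the first three, $\beta$, $S$ and $\eta\in(0,1)$ are fixed, $N$ is large, and constants may depend on the fixed parameters.

Firstly, the optimal mean-square error from $T$ batches and $S$ full gradients is
$$
\Theta\Big(\big(\tau/(bT)\big)^{S+1}\Big)\qquad\text{for } S+1\le T\le N^{2\beta-\eta}.
$$
The new part is the lower bound, which holds for all randomized algorithms. The exponent $2\beta$ cannot be increased.

Secondly, the best uniform contraction factor of an outer loop with one full gradient and $m$ batches is $\Theta(\tau/(bm))$ whenever $2m\le N^{2\beta-\eta}$.

Thirdly, with a fixed number of full gradients, the best linear rate is $1-N^{-2\beta+o(1)}$ per batch. For example, averages of two random components require $N^{4-o(1)}$ calls per constant factor of accuracy. So do averages of all but two components.

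Finally, consider sampling without replacement and no full gradients. For large $N$ and every $1\le b<N$, the corresponding number of calls lies between $\binom Nb^{1/6}$ and $2\binom Nb^2$. We do not determine the exact exponent when $\beta$ grows with $N$.

### 1.5. Organization

Section 2 defines the model and derives the upper bounds. Section 3 constructs an integer perturbation that almost disappears under smoothing. Section 4 turns it into populations with nearly identical batch laws. Section 5 proves the lower bounds. No theorem of [17] is used.

### 1.6. Preliminaries

For a Laurent polynomial $P$ in one or several variables, $\operatorname{supp}P$ is its set of exponents and $\|P\|_1$ is the sum of the absolute values of its coefficients. This norm is submultiplicative and is unchanged by the substitution $t\mapsto t^j$, $j\ge1$. Inequalities between polynomials, and the symbol $|P|$, are understood coefficientwise. A *distribution* is a Laurent polynomial with nonnegative coefficients that sum to one.

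For finitely supported laws, let $\chi^2(\nu\|\nu')=\sum_x(\nu(x)-\nu'(x))^2/\nu'(x)$. Let $\mathcal E$ be an event determined by $T$ independent observations and an independent random seed. The Cauchy–Schwarz inequality gives

$$
\mathbb P_\nu(\mathcal E)^2\le\big(1+\chi^2(\nu\|\nu')\big)^T\,\mathbb P_{\nu'}(\mathcal E). \tag{1.2}
$$

## 2. The Stochastic Oracle Model for the Minimax Problem

### 2.1. Assumption

Write $z=(x,y)$, $\Phi_i=g_i+f_i-h_i$ and $\Phi=\frac1N\sum_i\Phi_i$. A *solution* is a point $z$ that, for some multiplier $\lambda$, satisfies
$$
0\in\partial\varphi(x)+\nabla_x\Phi(z)+A^\top\lambda,\qquad 0\in\partial\psi(y)-\nabla_y\Phi(z)-B^\top\lambda,\qquad Ax+By+c=0.
$$

**Assumption 2.1.**

- **(H1)** Each $\Phi_i$ has an $L$-Lipschitz gradient, is $\mu$-strongly convex in $x$ and is $\mu$-strongly concave in $y$.
- **(H2)** For every convex combination $\hat\Phi$ of the $\Phi_i$ and every vector $v$, the problem with smooth part $\hat\Phi+\langle v,\cdot\rangle$ has a unique solution $z(\hat\Phi,v)$. This solution is $\mu^{-1}$-Lipschitz in $v$.
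- **(H3)** The solution $z^*=z(\Phi,0)$ satisfies $\|z^*\|\le1$ and $\frac1N\sum_i\|\nabla\Phi_i(z^*)-\nabla\Phi(z^*)\|^2\le\sigma^2$.

If $\varphi,\psi$ are finite and the constraint is consistent and involves only one player, then (H2) follows from (H1) by strong monotonicity. For coupled constraints, (H2) is an additional stability condition. We denote by $\mathcal C$ the class of instances with $N$ components that satisfy Assumption 2.1 with $L=3$, $\mu=1/3$ and $\sigma=1$.

### 2.2. Sampling and bound of variance

A batch $\mathcal S$ is drawn uniformly from $K$ possibilities, according to one of two schemes.

| Scheme | $K$ | $\tau$ | $\beta$ |
|---|---|---|---|
| with replacement, $1\le b\le N$ | $N^b$ | $1$ | $b$ |
| without replacement, $1\le b<N$ | $\binom Nb$ | $\frac{N-b}{N-1}$ | $\min\{b,N-b\}$ |

In both cases $K\le N^\beta$. A *population* is a list $a=(a_1,\dots,a_N)$ of vectors. Its mean is $\bar a$, and its batch average is $a_{\mathcal S}=\frac1b\sum_{i\in\mathcal S}a_i$. The batch average is unbiased, and the classical variance formula [11, §2.8] reads

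$$
\mathbb E\|a_{\mathcal S}-\bar a\|^2=\frac\tau b\cdot\frac1N\sum_{i=1}^N\|a_i-\bar a\|^2. \tag{2.1}
$$

**Definition 2.2.** A *batch call* draws a fresh independent batch and returns the entire functions $g_{\mathcal S},f_{\mathcal S},h_{\mathcal S}$. A *full call* at a point $z$ returns the values and all existing derivatives of $g,f,h$ at $z$. A *$(T,S)$-algorithm* is a measurable, possibly randomized procedure that makes at most $T$ batch calls and $S$ full calls, in any adaptive order, and outputs a point $\hat z=(\hat x,\hat y)$. It knows $N$, $b$, the sampling scheme and $\varphi,\psi,A,B,c$. Its computation and memory are unrestricted.

With exact subproblem solutions, $S$ outer loops of the method of [17] form an $(mS,S)$-algorithm.

We study three quantities.

- $\mathcal R(T,S)$ is the infimum over $(T,S)$-algorithms of $\sup_{\mathcal C}\mathbb E\|\hat z-z^*\|^2$.
- $\varrho(m)$ is the infimum of all $\varrho$ such that some $(m,1)$-algorithm, given any input point $z$, achieves $\mathbb E\|\hat z-z^*\|^2\le\varrho\|z-z^*\|^2$ on all of $\mathcal C$.
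- $T^*_S$ is the infimum of all $\theta>0$ such that some sequence of $(T,S)$-algorithms, $T=1,2,\dots$, has mean-square error $O(e^{-T/\theta})$ on each instance of $\mathcal C$. The implied constant may depend on the instance.

### 2.3. Algorithm framework

Both upper bounds follow from known ideas. The first uses a variance-reduced implicit step with infinite step size, as in the gradient-corrected subproblems of [13, 9].

**Algorithm 2.1.** For $s=0,\dots,S$:

1. Average the smooth parts of $m$ fresh batches to obtain $\hat\Phi_s$.
2. If $s=0$, set $v_0=0$. Otherwise make a full call and set $v_s=\nabla\Phi(z^{s-1})-\nabla\hat\Phi_s(z^{s-1})$.
3. Set $z^s=z(\hat\Phi_s,v_s)$.

**Proposition 2.3.** *Under Assumption 2.1,*
$$
\mathbb E\|z^0-z^*\|^2\le\frac{\sigma^2\tau}{\mu^2bm},\qquad
\mathbb E\big[\|z^s-z^*\|^2\mid z^{s-1}\big]\le\frac{L^2\tau}{\mu^2bm}\|z^{s-1}-z^*\|^2\quad(s\ge1).
$$

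*Proof.* Put $v_s^*=\nabla\Phi(z^*)-\nabla\hat\Phi_s(z^*)$. The optimality conditions give $z^*=z(\hat\Phi_s,v_s^*)$, so (H2) yields $\|z^s-z^*\|\le\mu^{-1}\|v_s-v_s^*\|$. Now apply (2.1) to the $m$ independent batches. For $s=0$ use the population $\nabla\Phi_i(z^*)$, and for $s\ge1$ use $\nabla\Phi_i(z^{s-1})-\nabla\Phi_i(z^*)$. ∎

The second bound applies the estimator of [2] to batches.

**Proposition 2.4.** *Some $(T,0)$-algorithm returns $z^*$ on every instance of $\mathcal C$ with probability at least $1-2Ke^{-T/(2K^2)}$. Moreover, $\mathcal R(T,0)\le8Ke^{-T/(2K^2)}$, and hence $T_S^*\le2K^2$ for every $S$.*

*Proof.* There are at most $K$ different replies, and each has a probability in $K^{-1}\mathbb Z$. Round the observed frequencies to this grid. By Hoeffding's inequality and a union bound, all rounded frequencies are correct except with probability $2Ke^{-T/(2K^2)}$. When they are correct, the replies weighted by these frequencies sum to $(g,f,h)$.

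Output the solution of the reconstructed problem if it is unique and has norm at most one. Otherwise output zero. The squared error never exceeds $4$. ∎

**Remark 2.5.** The rounding also works for batch gradients at a fixed point. Thus $O(K^2\log(2K/\epsilon))$ batch gradients replace one full gradient with failure probability at most $\epsilon$, without access to entire functions.

## 3. A Noise-Shaping Construction for the Perturbation

We encode a population of integers $a_i$ by the polynomial $\sum_it^{a_i}$. Adding an integer polynomial $R$ with $R(1)=0$ and $R'(1)=1$ preserves the number of members and increases their sum by one. We construct such an $R$, together with a distribution $H$, so that both have $O(M)$ terms and $\|RH\|_1=O(M^{-r})$. The exponent $r$ can be arbitrarily large.

Fix integers $b\ge2$, $d\ge1$ and $r\ge1$. For an integer $w\ge2$, set
$$
k=r(r+db+1),\qquad \ell=b!,\qquad M=w^r .
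$$
In this section, the constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $b,d,r$.

**Lemma 3.1.** *There are $R\in\mathbb Z[t]$ and real polynomials $G,E_0,\dots,E_{r-1}$ such that*

$$
R(t)=G(t)+\sum_{j=0}^{r-1}\big(1-t^{M^j}\big)^kE_j\big(t^{M^j}\big) \tag{3.1}
$$

*and the following hold.*

1. *$R(1)=0$, $R'(1)=1$, $\deg R<kM^r$ and $\|R\|_1\lesssim M$.*
2. *$\operatorname{supp}G\subseteq\{iM^r:0\le i<k\}$ and $\|G\|_1\le2^kM^{-r}$.*
3. *$\|E_j\|_1\le kM$ for every $j$.*

*Proof.* Let
$$
F_j(t)=\sum_{i=0}^{k-1}\binom{M^{-j}}{i}(t-1)^i
$$
be the Taylor polynomial of $t^{1/M^j}$ at $1$. In particular, $F_0(t)=t$. Both $F_{j+1}(t^M)$ and $F_j(t)$ equal $t^{1/M^j}$ up to a zero of order at least $k$ at $1$. Hence
$$
F_{j+1}(t^M)-F_j(t)=(1-t)^kC_j(t)
$$
for a real polynomial $C_j$. The left side has degree at most $(k-1)M$.

Round each coefficient of $C_j$ to a nearest integer, and call the result $\tilde C_j$. Define
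$$
E_j=\tilde C_j-C_j,\qquad G(t)=F_r\big(t^{M^r}\big)-1,\qquad R(t)=t-1+\sum_{j=0}^{r-1}\big(1-t^{M^j}\big)^k\tilde C_j\big(t^{M^j}\big).
$$
With $C_j$ in place of $\tilde C_j$, the last sum telescopes to $F_r(t^{M^r})-t$. This proves (3.1).

Each $E_j$ has at most $kM$ coefficients, all of absolute value at most $1/2$, which proves (3). For $0<s\le1$ and $i\ge1$ we have $|\binom si|\le s$, which proves (2). The values $R(1)$ and $R'(1)$ and the degree bound follow from the definition of $R$, since $k\ge2$. Finally, (3.1) gives $\|R\|_1\le2^k+r2^kkM$. ∎

The main term $G$ is small, and the other terms of (3.1) are differences of order $k$. The next lemma provides a distribution that suppresses these differences.

**Lemma 3.2.** *There is a distribution $H$ with the following properties.*

1. *$H$ has $O(M)$ terms, all its exponents are $O(M^r)$ in absolute value, and its constant coefficient is $\gtrsim M^{-1}$.*
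2. *$H^{b-1}\lesssim H^b$, and the coefficients of $H^b$ on $\operatorname{supp}H^{b-1}$ are $\gtrsim M^{-1}$.*
3. *$\|(R(t^i)-G(t^i))H(t)\|_1\lesssim M^{-r-db}$ for $1\le i\le b\ell$.*

*Proof.* Let $\Lambda_n(t)=(2n+1)^{-1}\sum_{|j|\le n}t^j$. Put
$$
W=4bkw,\qquad H_0=\Lambda_W\Lambda_w^k,\qquad H(t)=\prod_{j=0}^{r-1}H_0\big(t^{M^j}\big).
$$
The exponents of $H_0$ lie in $[-W-kw,W+kw]$. Its coefficients are at most $(2W+1)^{-1}$, with equality on $[-W+kw,W-kw]$. Since $w^r=M$, this gives (1).

For (2), let $n\in\operatorname{supp}H_0^{b-1}$. Then
$$
|n/b|\le(1-1/b)(W+kw)\le W-3kw.
$$
Choose integers $n_1,\dots,n_{b-1}$ within distance $w$ of $n/b$, and put $n_b=n-\sum_{i<b}n_i$. There are at least $w^{b-1}$ choices. Since $k\ge b$, every $n_i$ lies in $[-W+kw,W-kw]$. The coefficient of $t^n$ in $H_0^b$ is therefore at least $w^{b-1}(2W+1)^{-b}\gtrsim w^{-1}$. Its coefficient in $H_0^{b-1}$ is at most $w^{-1}$. Multiplying these bounds over the $r$ nonnegative factors of $H$ proves (2).

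For (3), note that $\|(1-t^i)\Lambda_w\|_1\le i/w$. Hence $\|(1-t^{iM^j})^kH\|_1\le(i/w)^k$ for $0\le j<r$. By (3.1), the norm in (3) is at most $rkM(b\ell/w)^k$. The claim follows from $w^k=M^{r+db+1}$. ∎

## 4. Controlling the Distance Between Batch Laws

We now hide $d$ bits in the mean of a population. Rounding a smooth distribution to $N$ members creates an error of roughly $1/N$. The perturbation $R$ is suppressed as soon as one other draw in the batch comes from the smooth part. It survives only when all other draws contribute rounding errors, and such terms have size roughly $N^{-b}$.

**Theorem 4.1.** *Fix integers $\beta,d\ge1$ and $\eta\in(0,1)$. There are $\gamma>0$ and $N_0$ such that the following holds for every $N\ge N_0$, every sampling scheme with parameter $\beta$, and every $\varepsilon\in[N^{-\beta+\eta},1]$. There exist $\delta\ge\gamma\varepsilon\sqrt{\tau/b}$ and populations $a^\omega$ of $N$ points in $[-1,1]^d$, indexed by $\omega\in\{0,1\}^d$, such that*
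$$
\bar a^\omega=\delta\omega\qquad\text{and}\qquad\chi^2(\nu_0\|\nu_\omega)\le\varepsilon^2,
$$
*where $\nu_\omega$ is the law of $a^\omega_{\mathcal S}$.*

*Proof.* All implied constants depend only on $\beta,d,\eta$, and $N$ is sufficiently large. It suffices to construct populations with entries $O(1)$ such that

$$
\bar a^\omega-\bar a^0=\delta\omega,\qquad\delta\gtrsim\varepsilon\sqrt{\tau/b},\qquad\chi^2(\nu_0\|\nu_\omega)\lesssim\varepsilon^2. \tag{4.1}
$$

Indeed, a common translation and scaling does not change $\chi^2$. The constant in the last bound is removed by using $\eta/2$ and a small constant multiple of $\varepsilon$.

**Step 1: reduction to $b=\beta$.** Suppose that sampling is without replacement and $b=N-\beta\ge N/2$. Given a population $a$, put $\hat a_i=N\bar a/b-a_i$. For $|\mathcal S|=b$,
$$
\sum_{i\in\mathcal S}\hat a_i=\sum_{i\notin\mathcal S}a_i,\qquad \frac1N\sum_i\hat a_i=\frac\beta b\,\bar a .
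$$
This transformation keeps the entries $O(1)$ and turns batch sums of size $\beta$ into batch sums of size $b$. It multiplies $\delta$ by $\beta/b\ge\sqrt{\tau/b}$. We may therefore assume $b=\beta$ and prove (4.1) with $\delta\gtrsim\varepsilon$.

**Step 2: the case $\varepsilon\ge1/N$.** Here the biased-coin construction of [1] suffices. Spread the members of $a^0$ as evenly as possible over $\{0,1\}^d$. To obtain $a^\omega$, move $\lceil2^{-d-2}\varepsilon N\rceil$ members from $0$ to $\omega$. Then $\delta\gtrsim\varepsilon$.

Every vertex retains $\gtrsim N$ members, and its count changes by $O(\varepsilon N)$. Under either scheme, the probabilities of any ordered $b$-tuple of values under $a^0$ and $a^\omega$ therefore have ratio $1+O(\varepsilon)$. This proves (4.1).

**Step 3: a smooth distribution for $\varepsilon<1/N$.** In this case $b\ge2$. Apply Section 3 with
$$
r=\lceil4db^2/\eta\rceil,\qquad w=1+\big\lceil(N\varepsilon)^{-1/r^2}\big\rceil,
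$$
and put $Z=M^d$. Since $M^r=w^{r^2}\asymp(N\varepsilon)^{-1}\le N^{b-1}$, we have

$$
N^{-1}M^{-r}\asymp\varepsilon,\qquad Z^{4b}\le N^\eta. \tag{4.2}
$$

Let $\Gamma_0=\{i\ell M^r:0\le i<k\}$ and $\Gamma=\Gamma_0\cup\operatorname{supp}R(t^\ell)$. Since $R$ has integer coefficients, $|\Gamma|\lesssim M$. Let $V$ be the average of the uniform distributions on $\Gamma$ and on $\Gamma_0$. In the variables $t=(t_1,\dots,t_d)$, define
$$
Y=\prod_{s=1}^dV(t_s)H(t_s),\qquad R_\omega=\sum_{s=1}^d\omega_sR(t_s^\ell),\qquad G_\omega=\sum_{s=1}^d\omega_sG(t_s^\ell),
$$
and let $\Omega=\Gamma^d+\operatorname{supp}Y^{b-1}$.

The distribution $Y$ has $O(Z^2)$ terms, with exponents of size $O(M^r)$. The coefficients of $V^b$ on its support are $\gtrsim M^{-b}$. Each coordinate of a point of $\Omega$ lies in $\operatorname{supp}V^b+\operatorname{supp}H^{b-1}$. Parts (1) and (2) of Lemma 3.2 thus give

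$$
Y\gtrsim Z^{-2}\ \text{ on }\Gamma^d,\qquad Y^b\gtrsim Z^{-b-1}\ \text{ on }\Omega. \tag{4.3}
$$

Since $\operatorname{supp}G_\omega\subseteq\Gamma_0^d$ and $V\ge1/(2k)$ on $\Gamma_0$, we have $|G_\omega|\lesssim M^{-r}\prod_sV(t_s)$. Together with $H^{b-1}\lesssim H^b$, this gives

$$
|G_\omega|\,Y^{b-1}\lesssim M^{-r}Y^b. \tag{4.4}
$$

Write $t^i=(t_1^i,\dots,t_d^i)$. Every $j\le b$ divides $\ell$, so $R(t_s^{\ell i})H(t_s^j)$ has the same norm as $R(t_s^{\ell i/j})H(t_s)$. Lemma 3.2(3) and Lemma 3.1(2) now yield

$$
\|(R_\omega-G_\omega)Y\|_1\lesssim M^{-r}Z^{-b},\qquad\|R_\omega(t^i)Y(t^j)\|_1\lesssim M^{-r}\quad(1\le i,j\le b). \tag{4.5}
$$

**Step 4: the populations.** Round each noninteger coefficient of $NY$ up or down so that the total remains $N$. Call the result $P_0$, and put $P_\omega=P_0+R_\omega$.

The polynomial $R_\omega$ is supported on $\Gamma^d$ and has norm $O(Z)$. On $\Gamma^d$, the coefficients of $P_0$ are $\gtrsim NZ^{-2}$. Since $Z^3=o(N)$, the coefficients of $P_\omega$ are nonnegative integers. They sum to $N$, so $P_\omega$ encodes a population of $N$ points of $\mathbb Z^d$.

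The sum of its members exceeds that of $P_0$ by $\ell\omega$, because $R'(1)=1$. Dividing all members by $M^r$ gives entries $O(1)$ and $\delta=\ell/(NM^r)\asymp\varepsilon$.

It remains to bound $\chi^2$, which we do for the integer batch sums. Write

$$
p_\omega:=P_\omega/N=Y+\Delta_\omega,\qquad\|\Delta_\omega\|_1\lesssim Z^2/N,\qquad\operatorname{supp}p_\omega\subseteq\operatorname{supp}Y. \tag{4.6}
$$

**Step 5: the batch laws.** The generating polynomial of the batch sum has the form

$$
Q_\omega=\sum_{\pi\in\mathfrak S_b}\theta_\pi\prod_{\text{cycles }o\text{ of }\pi}p_\omega\big(t^{|o|}\big). \tag{4.7}
$$

With replacement, $\theta_{\rm id}=1$ and all other weights vanish. Without replacement, a permutation $\pi$ with $j$ cycles has weight
$$
\theta_\pi=\frac{\operatorname{sgn}(\pi)\,N^j}{N(N-1)\cdots(N-b+1)}.
$$
To verify this, expand (4.7) over ordered $b$-tuples of indices. The signs of the permutations fixing a tuple sum to one if its entries are distinct, and to zero otherwise.

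In both schemes, $\theta_{\rm id}=1+O(1/N)$ and $|\theta_\pi|\lesssim N^{j-b}$. Hence $\|Q_\omega-Y^b\|_1\lesssim Z^2/N$. Since $Z^{b+3}=o(N)$, (4.3) implies

$$
Q_\omega\ge\tfrac12Y^b\gtrsim Z^{-b-1}\quad\text{on }\Omega. \tag{4.8}
$$

Let $D=Q_\omega-Q_0$. Telescoping each product in (4.7) expresses $D$ as a sum of $O(1)$ terms of the form
$$
\frac{\theta_\pi}{N}\,R_\omega(t^{i_1})\,q_2(t^{i_2})\cdots q_j(t^{i_j}),\qquad q_2,\dots,q_j\in\{p_0,p_\omega\},\quad i_1+\dots+i_j=b.
$$
Each exponent of such a term is a sum of $b$ points of $\operatorname{supp}Y$, at least one of which lies in $\Gamma^d$. Thus $\operatorname{supp}D\subseteq\Omega$.

Now expand every factor $q_2,\dots,q_j$ by (4.6). Three kinds of terms result.

* *Terms with no factor $Y$.* Each has norm
$$
\lesssim N^{j-b-1}Z\,(Z^2/N)^{j-1}\le Z^{2b}N^{-b}\le\varepsilon Z^{-b},
$$
by (4.2) and $\varepsilon\ge N^{-b+\eta}$.

* *Terms with a factor $Y$ in which $j<b$ or some factor $\Delta$ occurs.* Pair $R_\omega$ with the factor $Y$ and use (4.5). Each such term has norm
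$$
\lesssim N^{-1}M^{-r}\cdot Z^2/N\lesssim\varepsilon Z^{-b}.
$$

* *Terms with $j=b$ and no factor $\Delta$.* These sum to $b\theta_{\rm id}N^{-1}R_\omega Y^{b-1}$. By (4.5), replacing $R_\omega$ by $G_\omega$ changes this sum by $O(\varepsilon Z^{-b})$ in norm.

Consequently $D=D_0+D_1$, where $D_0=b\theta_{\rm id}N^{-1}G_\omega Y^{b-1}$ and $\|D_1\|_1\lesssim\varepsilon Z^{-b}$. By (4.2) and (4.4), $|D_0|\lesssim\varepsilon Y^b$. Summing over $\Omega$ and using (4.8), we obtain
$$
\chi^2(\nu_0\|\nu_\omega)\lesssim\varepsilon^2\|Y^b\|_1+Z^{b+1}\|D_1\|_1^2\lesssim\varepsilon^2 .
$$
This proves (4.1). ∎

## 5. Complexity Analysis

The hard instances have scalar variables and the form

$$
\min_x\max_y\ \frac1N\sum_{i=1}^Ng_i(x)-\frac{y^2}2\qquad\text{subject to}\quad\vartheta x-y=0, \tag{5.1}
$$

where $\vartheta\in\{0,1\}$ is fixed. For $\vartheta=0$, they satisfy conditions (A1)–(A6) of [17]. For $\vartheta=1$, the constraint couples the two players.

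To handle full calls, we place the hidden bits on a binary tree of nested intervals. The tree is arranged so that each full call can be forced to advance only one level.

**Theorem 5.1.** *Fix integers $\beta\ge1$, $S\ge0$ and $\eta\in(0,1)$. There are $\gamma>0$ and $N_0$ such that the following holds for every $N\ge N_0$, every sampling scheme with parameter $\beta$, and every $T\ge1$. Put $\bar T=\min\{T,N^{2\beta-\eta}\}$. There are $2^{S+1}$ instances of the form (5.1) in $\mathcal C$, depending on $T$ only through $\bar T$, such that every $(T,S)$-algorithm satisfies*

$$
\mathbb P\left(|\hat x-x^*|^2\ge\gamma\Big(\frac{\tau}{b\bar T}\Big)^{S+1}\right)\ge4^{-S-1}e^{-T/\bar T} \tag{5.2}
$$

*on at least one of them. The components are $C^\infty$, and they are quadratic when $S=0$.*

*Proof.* Choose $U\in C^\infty(\mathbb R)$ with compact support in $(-\frac12,\frac12)$ and $U(s)=s$ on $[-\frac14,\frac14]$. Let $C_U\ge1$ bound $|U'|$ and $|U''|$.

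Apply Theorem 4.1 with $\eta/2$, $\varepsilon=\bar T^{-1/2}$ and $d=2^{S+1}-1$. Index the $d$ coordinates by the binary words $u$ of length $|u|\le S$. Divide all populations by $8C_U(S+1)$, keeping the same notation. Then

$$
\bar a^\omega=\delta\omega,\qquad\sqrt{\tau/(b\bar T)}\lesssim\delta\le\tfrac18,\qquad\chi^2(\nu_0\|\nu_\omega)\le1/\bar T. \tag{5.3}
$$

**The instances.** For a word $u$ of length $j\le S+1$, let
$$
x_u=\sum_{i=1}^ju_i\delta^i,\qquad I_u=\big(x_u-\tfrac12\delta^j,\ x_u+\tfrac12\delta^j\big).
$$
The intervals $I_{u0}$ and $I_{u1}$ are disjoint. Both lie in the middle half of $I_u$, because $\frac32\delta\le\frac14$. In particular, intervals of equal depth are disjoint. Define
$$
U_\emptyset(x)=x,\qquad U_u(x)=\delta^{2j}\,U\big((x-x_u)/\delta^j\big)\quad(1\le j=|u|\le S).
$$

Let $\xi\in\{0,1\}^{S+1}$, and write $\xi|j$ for its prefix of length $j$. Define $\omega=\omega(\xi)$ by $\omega_{\xi|j}=\xi_{j+1}$ for $0\le j\le S$, with all other coordinates zero. Instance $\xi$ has components
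$$
g_i(x)=\frac{1+\vartheta}2x^2-\sum_{|u|\le S}a^\omega_{i,u}U_u(x).
$$
Their average is

$$
g(x)=\frac{1+\vartheta}2x^2-\delta\sum_{j=0}^S\xi_{j+1}U_{\xi|j}(x). \tag{5.4}
$$

**Membership in $\mathcal C$.** At any point, at most one word of each length contributes to the sum in $g_i$. The first and second derivatives of this sum are therefore bounded by $1/8$ in absolute value. This gives (H1) and the variance bound in (H3).

For a convex combination $\hat g$ of the $g_i$ and a vector $v=(v_1,v_2)$, the optimality conditions reduce to
$$
y=\vartheta x,\qquad\lambda=v_2-y,\qquad\hat g'(x)-\vartheta x=-v_1-\vartheta v_2.
$$
The function $\hat g'(x)-\vartheta x$ has derivative at least $7/8$. The solution thus exists, is unique, and is $\frac{16}7$-Lipschitz in $v$. This proves (H2).

Since $U'_{\xi|j}(x_\xi)=\delta^j$, equation (5.4) gives $g'(x_\xi)-\vartheta x_\xi=0$. Hence $x^*=x_\xi\in[0,\frac17]$ and $\|z^*\|\le1$.

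**The full calls.** A batch reply is a function of the vector $a^\omega_{\mathcal S}$, and this function does not depend on $\xi$. Batch calls take no input, so we may give the algorithm all $T$ vectors at the start. Fix its random seed and a sequence of vectors from the support of $\nu_0$. By (5.3), this sequence is possible under every instance. We may assume that exactly $S$ full calls are made.

We claim that for each $j\le S$ there is a word $u$ of length $j$ such that the first $j$ full calls have identical queries and replies for all $\xi$ extending $u$. This is trivial for $j=0$.

Suppose that it holds for some $j<S$. The next query is the same for all $\xi$ extending $u$. Its $x$-coordinate lies outside $I_{u'}$ for some $u'\in\{u0,u1\}$. For $\xi$ extending $u'$, the terms of (5.4) with index at most $j$ are determined by $u'$. The remaining terms have compact support in $I_{u'}$ and vanish near the query. The reply is thus the same for all such $\xi$, which proves the claim.

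For $j=S$, we obtain two instances on which the algorithm has the same output and whose values of $x^*$ differ by $\delta^{S+1}$. On one of them, $|\hat x-x^*|\ge\delta^{S+1}/2$.

**Change of measure.** Let $\mathcal E_\xi$ be the set of seeds and batch sequences for which $|\hat x-x_\xi|\ge\delta^{S+1}/2$ when full calls are answered by instance $\xi$. We have shown that the union of these $2^{S+1}$ events has probability one under $\nu_0$. Hence $\mathbb P_{\nu_0}(\mathcal E_\xi)\ge2^{-S-1}$ for some $\xi$. By (1.2) and (5.3),
$$
\mathbb P_{\nu_{\omega(\xi)}}(\mathcal E_\xi)\ge4^{-S-1}(1+1/\bar T)^{-T}\ge4^{-S-1}e^{-T/\bar T}.
$$
The lower bound on $\delta$ in (5.3) gives (5.2). ∎

Combining this result with Section 2.3 gives matching bounds.

**Theorem 5.2.** *Fix integers $\beta\ge1$, $S\ge0$ and $\eta\in(0,1)$. For all sufficiently large $N$ and every sampling scheme with parameter $\beta$, the following hold, with constants depending only on $\beta,S,\eta$.*

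1. *$\mathcal R(T,S)\asymp(\tau/(bT))^{S+1}$ for $S+1\le T\le N^{2\beta-\eta}$.*
2. *$\varrho(m)\asymp\tau/(bm)$ for $2\le2m\le N^{2\beta-\eta}$.*
3. *$N^{2\beta-\eta}\le T_S^*\le2N^{2\beta}$.*

*Proof.* For (1), the lower bound is (5.2) with $\bar T=T$. The upper bound is Proposition 2.3 with $m=\lfloor T/(S+1)\rfloor$.

For (2), Proposition 2.3 gives $\varrho(m)\le81\tau/(bm)$. Conversely, run stage $0$ of Algorithm 2.1 and then one loop with factor $\varrho$. This is a $(2m,1)$-algorithm with mean-square error at most $9\varrho\tau/(bm)$. By (1) with $S=1$, this quantity is $\gtrsim(\tau/(bm))^2$.

For (3), the upper bound is Proposition 2.4. For $T\ge N^{2\beta-\eta}$, the finite family in Theorem 5.1 does not depend on $T$. The largest mean-square error over this family is at least a fixed positive multiple of $\exp(-T/N^{2\beta-\eta})$. A rate $O(e^{-T/\theta})$ on every member therefore requires $\theta\ge N^{2\beta-\eta}$. ∎

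**Remark 5.3.** The objective of (5.1) is strongly convex on the feasible line, so $z^*$ is also the global minimax solution. For $\vartheta=1$ we have $\lambda^*=-x^*$, and (5.2) holds equally for estimates of the multiplier. For $\vartheta=0$, the variable $y$ can be deleted. The lower bounds therefore hold for ordinary strongly convex finite-sum minimization as well.

**Remark 5.4.** Suppose that the oracle listed the members of each batch in random order, still without indices. Keeping the first member would simulate $b=1$, and Proposition 2.4 would give $T_0^*\le2N^2$. The additional factor $N^{2\beta-2-o(1)}$ is thus caused by averaging. The Newton system in [17, (2.12)] does use individual members. An algorithm that retains this extra information is outside Definition 2.2, even though the exact step computed from that system is covered.

We finish with growing batch sizes. The proof uses a second-moment argument of the kind used for random subset sums in [7].

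**Theorem 5.5.** *Let $K_0=\binom Nb$ without replacement and $K_0=(N/(8b))^b$ with replacement. If $K_0\ge64N^9$, then*
$$
T_0^*\ge\frac{K_0^{1/3}}{4N^3}.
$$
*Consequently, for all sufficiently large $N$ and every $1\le b<N$, sampling without replacement satisfies*
$$
\binom Nb^{1/6}\le T_0^*\le2\binom Nb^2 .
$$

*Proof.* Put $p=N^4/K_0<1$ and $M=\lceil p^{-1/3}\rceil\in[2,2p^{-1/3}]$. Draw $a_1,\dots,a_{N-1}$ independently and uniformly from $\{0,\dots,M-1\}$. Form two populations by taking $a_N=1$ and $a_N=0$.

Let $n_i$ be the multiplicity of index $i$ in a batch. The generating polynomials of the two batch sums differ by
$$
D(t)=\mathbb E_{\mathcal S}\Big[(t^{n_N}-1)\,t^{\sum_{i<N}n_ia_i}\Big],
$$
which has at most $bM$ terms.

For two independent batches, let $J$ count the indices $i<N$ whose two multiplicities differ by exactly one. We claim that $\mathbb P(J\le3)\le p$.

Without replacement, $J\le3$ forces the symmetric difference of the batches to have size $0$, $2$ or $4$. Given the first batch, this leaves at most $N^4$ choices for the second.

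With replacement, $J\le3$ implies that at most four indices occur exactly once among the $2b$ draws. There are then at most $b+2$ distinct indices, so at least $b-2$ draws repeat an earlier one. Each draw does so with conditional probability at most $2b/N$. A union bound over the positions gives $\mathbb P(J\le3)\le4^b(2b/N)^{b-2}\le p$. This proves the claim.

Let $\Lambda(t)=M^{-1}\sum_{j=0}^{M-1}t^j$. For $|t|=1$, expand $|D(t)|^2$ over two independent batches and average over the $a_i$. This gives
$$
\mathbb E_a|D(t)|^2\le b^2|1-t|^2\,\mathbb E|\Lambda(t)|^J .
$$
On the unit circle, $|\Lambda|\le1$ and $|1-t||\Lambda(t)|\le2/M$. The averages of $|\Lambda|^2$ and $|1-t|^2$ over the circle are $1/M$ and $2$. By Parseval's identity, the expected sum of the squared coefficients of $D$ is at most
$$
b^2(4M^{-3}+2p)\le6b^2p.
$$
By the Cauchy–Schwarz inequality, for some choice of the $a_i$ the total variation distance between the two batch laws is
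$$
\tfrac12\|D\|_1\le\tfrac12\sqrt{6b^3Mp}\le\zeta:=2N^3K_0^{-1/3}\le\tfrac12 .
$$

Divide both populations by $2M$, and use $g_i(x)=\frac{1+\vartheta}2x^2-a_ix$ in (5.1). This gives two instances of $\mathcal C$ with different solutions $x^*=\bar a$. Their first $T$ replies can be coupled to agree with probability at least $(1-\zeta)^T\ge e^{-2\zeta T}$. On one of the instances, the mean-square error is thus at least a fixed positive multiple of $e^{-2\zeta T}$. Hence $T_0^*\ge1/(2\zeta)$, which is the first assertion.

In the second assertion, the upper bound is Proposition 2.4. If $\beta\le18$, Theorem 5.2(3) gives $T_0^*\ge N^{2\beta-1/2}\ge\binom Nb$ for large $N$. If $\beta\ge19$, then $K_0\ge\binom N{19}\ge4^6N^{18}$ for large $N$, and the first assertion gives $T_0^*\ge K_0^{1/6}$. ∎

**Remark 5.6.** Theorems 5.1 and 5.2 are asymptotic in $N$, and the proofs give very large values of $N_0$. The reduction from optimization to testing in these proofs follows the classical method of Le Cam [10], applied to stochastic optimization in, for example, [3]. We leave open whether the factor $N^{o(1)}$ in Theorem 5.2(3) can be removed, and what the exact exponent is when $b$ is proportional to $N$.
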